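\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage{parskip}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\clone}{\mathrm{clone}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}

\title{An Elementary Convergence Proof for Posteriors\\ over Families of Evolving Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To design antibodies, CloneBO reweights generated families of sequences by how well their predictive distributions explain laboratory data. Its main theorem says that the reweighted distribution approaches the true posterior in total variation as the families grow. The existing proof invokes Doob's consistency theorem. We give a three-step proof whose only statistical input is that a posterior mean has no larger mean squared error than an empirical frequency. It needs no martingales, no strong law of large numbers and no identifiability. Like the original proof, it uses a uniform bound on the weights. We show that the hypotheses as originally printed do not imply this bound, and that under those hypotheses alone the theorem is false. A few more lines give a necessary and sufficient condition, so our argument covers every instance in which the printed statement is true.
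\end{abstract}

\section{Introduction}

The immune system improves an antibody by evolving a set of related sequences called a \emph{clonal family}. \citet{amin} turn a generative model of these families into a prior for Bayesian optimization. The fitness function of a family is latent, so their method, CloneBO, generates $M$ members and uses the log probability of the next member in its place. The main theorem of their paper (Prop.~6.2, stated formally as Prop.~D.2) justifies this substitution: the approximate and true posteriors merge as $M\to\infty$.

Their proof starts from Doob's theorem, which recovers the entire latent variable from an infinite sample. However, the likelihood depends on that variable only through the probabilities of $N$ measured sequences. We can estimate each of these probabilities by counting, and the Bayesian predictive is at least as accurate in mean square as counting.

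In this paper we prove the theorem from that observation. Section~\ref{sec: related} credits earlier work and Section~\ref{sec: background} defines the two posteriors. Section~\ref{sec: main} gives the theorem for bounded weights, which is the setting the original argument relies on. Section~\ref{sec: unbounded} shows that the printed hypotheses fail to secure this setting, gives a counterexample to the printed statement, and determines exactly when its conclusion holds. Section~\ref{sec: conclusion} concludes. The complete proof of the theorem is App.~\ref{app: main}.

\section{Related work}\label{sec: related}

Replacing a latent variable by a long generated sample is the martingale posterior approach of \citet{fong}. For the reweighted version in CloneBO, the only convergence proof we know is that of \citet{amin}. They show in turn that the predictives, the weights, the normalizing constants and the posteriors converge. We keep their plan of passing from predictives to weights to posteriors. We replace the first stage by one inequality, and the last two by one identity.

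Their first stage cites Doob's theorem \citep{doob} in the form given by \citet{miller}. That proof combines martingale convergence, the strong law of large numbers and the Lusin--Souslin theorem on measurable inverses. For predictive probabilities there is a standard shortcut that needs only the first two of these. We use none of the three. The comparison with empirical frequencies that we use instead is classical. It appears, up to a constant, in \citet[Section~1 and proof of Cor.~5]{berti}.

Stability of a posterior under perturbation of its likelihood is also well known. Versions of our Eqn.~\ref{eq: tv} appear in \citet[Thm.~8]{sprungk} and \citet[Prop.~3.5]{cvetkovic}. We derive it by centering the test function, a familiar device in self-normalized importance sampling. For unbounded weights we use the argument of \citet{scheffe}. Our contributions are the short proof assembled from these tools, the counterexample, and the exact condition for convergence.

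\section{Background}\label{sec: background}

All probabilities and expectations below are conditional on a starting sequence $X_0$. We draw a latent variable $\clone\sim p(\clone|X_0)$ from an arbitrary measurable space. We then draw $X_1,X_2,\dots$ iid from $p(X|\clone)$, a distribution on the countable set of sequences that depends measurably on $\clone$.

Fix measured sequences $\hat X_{1:N}$ and their measurements $Y\in\mathbb R^N$. Define $q,q^M\in[0,1]^N$ by
\[
q_n=p(\hat X_n|\clone),\qquad q_n^M=p(\hat X_n|X_{0:M})=E[q_n|X_{1:M}].
\]
The fitness vector is $F=\log q$, and CloneBO approximates it by $F^M=\log q^M$.

Write $\ell(u)$ for the likelihood of $Y$ when the fitness vector is $\log u$, up to a constant factor. The true and approximate \emph{weights} and their means are
\[
W=\ell(q),\qquad W_M=\ell(q^M),\qquad Z=EW,\qquad Z_M=EW_M.
\]
For an event $A$ determined by $X_{1:M}$, the true and approximate posteriors are
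\[
p_M(A)=\frac{E[W1_A]}{Z},\qquad \tilde p_M(A)=\frac{E[W_M1_A]}{Z_M}.
\]
We say that \emph{the posteriors merge} if $0<Z_M<\infty$ for all large $M$ and
\[
\Vert\tilde p_M-p_M\Vert_{\TV}:=\sup_A|\tilde p_M(A)-p_M(A)|\to0.
\]

Let $\Var(F)=\frac1N\sum_n(F_n-\bar F)^2$ be the variance across coordinates. Prop.~D.2 of \citet{amin} asserts that the posteriors merge, for the likelihood in Section~\ref{sec: lik}, under the following hypotheses.
\begin{itemize}
\item[(H)] The map $\clone\mapsto p(X|\clone)$ is measurable and injective, $p(\hat X_{1:N}|X_0)>0$, and $\Var(F)>\epsilon$ almost surely for some $\epsilon>0$.
\end{itemize}
Their proof also uses the following property. Their footnote gives securing it as the purpose of the variance hypothesis.
\begin{itemize}
\item[(B)] There is a constant $B$ such that $W_M\le B$ almost surely for all $M$.
\end{itemize}

\section{Convergence by comparison with empirical frequencies}\label{sec: main}

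We first record what we need to know about the likelihood (Section~\ref{sec: lik}) and then state the theorem (Section~\ref{sec: merge}).

\subsection{Evaluating the likelihood}\label{sec: lik}

CloneBO models the measurements as independent, $Y_n\sim N(TF_n+C,\sigma^2)$, with flat priors on $T>0$ and $C\in\mathbb R$. The next formula is Prop.~6.1 of \citet{amin}. We rederive it so that nothing below depends on their results.

\begin{proposition}\label{prop: lik}
(Proof in App.~\ref{app: lik}.) For nonconstant $F\in\mathbb R^N$,
\[
p(Y|F)\propto \Var(F)^{-1/2}e^{R^2/2}\Phi(R),\qquad R=\sqrt N\,\frac{\mathrm{Std}(Y)}{\sigma}\,\mathrm{Cor}(F,Y),
\]
where $\Phi$ is the standard normal CDF and $R=0$ if $Y$ is constant. For constant $F$, $p(Y|F)=\infty$.
\end{proposition}

Since correlations lie in $[-1,1]$, there are constants $0<c_-\le c_+<\infty$ with
\begin{equation}\label{eq: sandwich}
c_-\Var(\log u)^{-1/2}\le\ell(u)\le c_+\Var(\log u)^{-1/2}.
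\end{equation}
If some but not all coordinates of $u$ vanish, we take the limiting values $\Var(\log u)=\infty$ and $\ell(u)=0$. On the diagonal $u_1=\dots=u_N$ we take $\Var(\log u)=0$ and $\ell(u)=\infty$. Thus $\ell$ is finite and continuous off the diagonal.

Under (H), $q$ is almost surely off the diagonal and $W\le c_+/\sqrt\epsilon$. Also $E\prod_nq_n=p(\hat X_{1:N}|X_0)>0$, so with positive probability every $q_n$ is positive and $W>0$. Therefore (H) implies the following condition, which is all that we use of it.
\begin{itemize}
\item[(C)] The function $\ell:[0,1]^N\to[0,\infty]$ is Borel, $q$ is almost surely a continuity point of $\ell$, and $0<Z<\infty$.
\end{itemize}

\subsection{Merging the posteriors}\label{sec: merge}

The fraction of $X_{1:M}$ equal to $\hat X_n$ estimates $q_n$ with mean squared error at most $1/(4M)$, and $q_n^M$ does at least as well. Continuity transfers this convergence to the weights, and boundedness transfers it to the posteriors.

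\begin{theorem}\label{thm: main}
(Proof in App.~\ref{app: main}.) For any likelihood satisfying (C) and (B), the posteriors merge. In particular, the CloneBO posteriors merge under (H) and (B), even without injectivity.
\end{theorem}

There are three convenient ways to meet these assumptions.
\begin{enumerate}
\item Assume (H) and require its variance bound of each $F^M$ as well. Eqn.~\ref{eq: sandwich} then gives (B).
\item Assume only (H) and replace $\ell$ by $\min(\ell,c_+/\sqrt\epsilon)$. This enforces (B) and leaves $W$, and hence the true posterior, unchanged.
\item Give the offset a proper prior $C\sim N(0,\tau^2)$, the alternative suggested in the footnote of \citet{amin}. Then (C) and (B) hold whenever $p(\hat X_{1:N}|X_0)>0$ and two of the measured sequences differ (App.~\ref{app: lik}).
\end{enumerate}

\section{Convergence with unbounded weights}\label{sec: unbounded}

This section is not needed for Theorem~\ref{thm: main}. It shows that no proof from (H) alone can exist (Section~\ref{sec: counter}), and that our argument reaches every case in which the conclusion is true (Section~\ref{sec: iff}).

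\subsection{A counterexample to the printed statement}\label{sec: counter}

Hypothesis (H) keeps $q$ away from the diagonal, where $\ell$ is infinite. But $q^M$ is an average of values of $q$, and such an average can lie very close to the diagonal. A rare family can then receive enough weight to dominate the approximate posterior.

\begin{proposition}\label{prop: counter}
(Proof in App.~\ref{app: counter}.) There is a model with three clones, three sequences and $N=2$ that satisfies (H), in which every $\tilde p_M$ is well defined and $\Vert\tilde p_M-p_M\Vert_{\TV}\to1$.
\end{proposition}

\subsection{An exact condition}\label{sec: iff}

In the counterexample, rare families inflate $Z_M$. This is the only way that convergence can fail.

\begin{proposition}\label{prop: iff}
(Proof in App.~\ref{app: iff}.) Under (C), and so under (H), the posteriors merge if and only if $Z_M\to Z$.
\end{proposition}

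\section{Conclusion}\label{sec: conclusion}

Convergence of the CloneBO posterior follows from the variance of a binomial proportion, provided that rare families do not carry too much weight. The printed hypotheses do not guarantee this, but a cap on the likelihood or a proper prior on the offset does.

Our results concern exact Bayesian predictives as $M\to\infty$, and do not bear on the experimental findings of \citet{amin}. A trained language model only approximates these predictives. Future work could bound the resulting error in the posterior.

\appendix

\section{Theoretical results}

We use two textbook facts about a sequence $U_M\to U$ in probability.
\begin{itemize}
\item \emph{Continuous mapping.} If $g$ is Borel and almost surely continuous at $U$, then $g(U_M)\to g(U)$ in probability.
\item \emph{Dominated convergence.} If all $|U_M|$ are bounded by one integrable random variable, then $EU_M\to EU$.
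\end{itemize}

\subsection{Form of the likelihood}\label{app: lik}

\begin{proposition}
\textbf{(Proof of Prop.~\ref{prop: lik})} With flat priors on $T$ and $C$, $p(Y|F)\propto\Var(F)^{-1/2}e^{R^2/2}\Phi(R)$ for nonconstant $F$, and $p(Y|F)=\infty$ for constant $F$.
\end{proposition}
\begin{proof}
For vectors $f\ne0$ and $y$, put $R=\langle f,y\rangle/|f|$. Then $|y-Tf|^2=(T|f|-R)^2+|y|^2-R^2$, so
\begin{equation}\label{eq: integral}
\int_0^\infty e^{-|y-Tf|^2/2}\,dT=\sqrt{2\pi}\,e^{-|y|^2/2}\;\frac{e^{R^2/2}\Phi(R)}{|f|}.
\end{equation}
For $f=0$ the integral diverges. Now take $f_n=(F_n-\bar F)/\sigma$ and $y_n=(Y_n-\bar Y)/\sigma$, so that
\[
\sigma^{-2}\sum_n(Y_n-TF_n-C)^2=|y-Tf|^2+N\sigma^{-2}(C-\bar Y+T\bar F)^2.
\]
Integrating the normal density over $C$ contributes a constant and leaves Eqn.~\ref{eq: integral}, with $|f|^2=N\Var(F)/\sigma^2$ and $R$ as in Prop.~\ref{prop: lik}.
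\end{proof}

\paragraph{A proper prior on the offset}
If $C\sim N(0,\tau^2)$, then $Y\mid T,F\sim N(TF,\Sigma)$ with $\Sigma=\sigma^2I+\tau^2\mathbf 1\mathbf 1^\top$. The likelihood is proportional to Eqn.~\ref{eq: integral} with $f=\Sigma^{-1/2}F$ and $y=\Sigma^{-1/2}Y$. Since $|R|\le|y|$, we get $0<\ell(u)\le c/|\log u|$ on $(0,1]^N$ for a constant $c$. So $\ell$ extends continuously by $0$ to points with a zero coordinate, and is finite and continuous except at $(1,\dots,1)$.

If, say, $\hat X_1\ne\hat X_2$, then $q$ and $q^M$ lie in $\{u_1+u_2\le1\}$, where $|\log u|\ge\log2$. This gives (B), continuity at $q$, and $Z<\infty$. As in Section~\ref{sec: lik}, $p(\hat X_{1:N}|X_0)>0$ gives $Z>0$.

\subsection{Convergence with bounded weights}\label{app: main}

\begin{theorem}
\textbf{(Proof of Thm.~\ref{thm: main})} Suppose that $\ell$ is Borel and almost surely continuous at $q$, that $0<Z<\infty$, and that $W_M\le B$ almost surely for all $M$. Then $\tilde p_M$ is defined for all large $M$ and $\Vert\tilde p_M-p_M\Vert_{\TV}\to0$.
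\end{theorem}
\begin{proof}
\textbf{1)} Let $S_n$ count the $m\in\{1,\dots,M\}$ with $X_m=\hat X_n$. Given $\clone$, it is $\mathrm{Binomial}(M,q_n)$. The conditional mean $q_n^M=E[q_n|X_{1:M}]$ minimizes mean squared error among functions of $X_{1:M}$, so
\begin{equation}\label{eq: risk}
E(q_n^M-q_n)^2\le E\Big(\frac{S_n}{M}-q_n\Big)^2=\frac{E[q_n(1-q_n)]}{M}\le\frac1{4M}.
\end{equation}
Hence $q^M\to q$ in probability, and by continuous mapping $W_M\to W$ in probability.

\textbf{2)} Since $|W_M-W|\le B+W$, dominated convergence gives $E|W_M-W|\to0$. In particular, $0<Z_M<\infty$ for all large $M$.

\textbf{3)} For an event $A$ determined by $X_{1:M}$, put $h=1_A-\tilde p_M(A)$. Then $|h|\le1$ and $E[W_Mh]=0$, so
\begin{equation}\label{eq: tv}
|p_M(A)-\tilde p_M(A)|=\frac{|E[Wh]|}{Z}=\frac{|E[(W-W_M)h]|}{Z}\le\frac{E|W-W_M|}{Z}.
\end{equation}
The right side does not depend on $A$ and tends to $0$.
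\end{proof}

Boundedness enters only in step 2. Step 1 holds under (C) alone, and we reuse it below.

\subsection{Failure of convergence under the printed hypotheses}\label{app: counter}

Take three distinct sequences $a,b,c$, with $\hat X_1=a$, $\hat X_2=b$ and $X_0=c$, and the following three clones.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$\clone$ & $p(\clone)$ & $p(a|\clone)$ & $p(b|\clone)$ & $p(c|\clone)$\\
\midrule
1 & $2/9$ & $1/3$ & $1/6$ & $1/2$\\
2 & $2/9$ & $1/6$ & $1/3$ & $1/2$\\
3 & $5/9$ & $3/5$ & $1/5$ & $1/5$\\
\bottomrule
\end{tabular}
\end{center}
Given $X_0$, the three clones are equally likely.

\begin{proposition}
\textbf{(Proof of Prop.~\ref{prop: counter})} This model satisfies (H). For the likelihood of Prop.~\ref{prop: lik}, with any $Y$ and $\sigma$, we have $0<Z_M<\infty$ for all $M$ and $\Vert\tilde p_M-p_M\Vert_{\TV}\to1$.
\end{proposition}
\begin{proof}
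For $N=2$, $\Var(\log u)^{1/2}=\frac12|\log(u_1/u_2)|$, which is at least $\frac12\log2$ for each clone. The three distributions are distinct and positive on $a,b,c$, so (H) holds.

We first check that $\tilde p_M$ is defined. With $w_j=\prod_{m=1}^Mp(X_m|\clone=j)$,
\[
6^{M+1}(w_1+w_2+w_3)(q_1^M-q_2^M)=6^M(w_1-w_2)+\frac{2\cdot6^{M+1}\cdot3^{k}}{5^{M+1}},
\]
where $k$ counts the occurrences of $a$ in $X_{1:M}$. The first term on the right is an integer and the second is not, so $q_1^M\ne q_2^M$. Thus $0<W_M<\infty$ on each of the $3^M$ possible families, and $0<Z_M<\infty$.

Next consider the family $X_1=\dots=X_M=c$, which has probability at least $\frac23\cdot2^{-M}\ge2^{-(M+1)}$. With $t=(2/5)^{M+1}$, on this family
\[
\frac{q_1^M}{q_2^M}=\frac{1+3t}{1+t},\qquad\text{so}\qquad\Var(F^M)^{1/2}=\frac12\log\frac{1+3t}{1+t}\le t.
\]
By Eqn.~\ref{eq: sandwich}, $Z_M\ge2^{-(M+1)}c_-/t=c_-(5/4)^{M+1}\to\infty$.

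Finally let $A_M=\{W_M\le\sqrt{Z_M}\}$. Then $\tilde p_M(A_M)\le Z_M^{-1/2}\to0$. By step 1 of App.~\ref{app: main}, $W_M\to W<\infty$ in probability, so $1_{A_M}\to1$ in probability. Dominated convergence gives $p_M(A_M)=E[W1_{A_M}]/Z\to1$.
\end{proof}

\subsection{Necessity and sufficiency}\label{app: iff}

\begin{proposition}
\textbf{(Proof of Prop.~\ref{prop: iff})} Under (C), the posteriors merge if and only if $Z_M\to Z$.
\end{proposition}
\begin{proof}
By step 1 of App.~\ref{app: main}, $W_M\to W$ in probability.

Suppose $Z_M\to Z$. Since $0\le(W-W_M)_+\le W$, dominated convergence gives
\[
E|W_M-W|=2E(W-W_M)_++Z_M-Z\to0.
\]
The posteriors then merge by Eqn.~\ref{eq: tv}.

Conversely, suppose the posteriors merge. The variable $1/(1+W_M)$ is a function of $X_{1:M}$ with values in $[0,1]$, so the difference of its means under $\tilde p_M$ and $p_M$ tends to zero:
\[
\frac1{Z_M}E\Big[\frac{W_M}{1+W_M}\Big]-\frac1ZE\Big[\frac{W}{1+W_M}\Big]\to0.
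\]
The integrands are dominated by $1$ and $W$, so both expectations tend to $E[W/(1+W)]>0$. Therefore $Z_M\to Z$.
\end{proof}

\end{document}
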